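# The Convergence Rate of Smoothing Advantage Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing advantage learning (SAL) combines value smoothing with an enlarged action gap. Its performance bound suggests that both ingredients slow convergence, but no lower bound accompanies it. In this paper, we determine the worst-case loss of the $k$-th policy of exact SAL up to absolute constants, for every $k$, every discount $\gamma\ge1/2$ and all $0\le\alpha<\omega\le1$. With bounded rewards, the known convergence term is too large by a factor of order $1/(1-\gamma)$, and by no more. When the optimal value function has span at most one, tuned SAL is much faster than value iteration, but a family of deterministic chains limits the gain. For large $k\le1/(1-\gamma)$, the best worst-case loss over all admissible parameters is $(\frac12+o(1))\frac{\gamma^k\ln k}{(1-\gamma)k}$. Without smoothing the constant is $1$. Thus smoothing halves a logarithmic factor that other methods avoid, and no tuning removes it.

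## 1 Introduction

A value-based method is ultimately judged by the policy it returns after finitely many updates. A modification that makes it more robust may also delay a good policy, so the size of this delay matters.

Advantage learning (AL) (Baird 1999; Bellemare et al. 2016) is one such modification. It widens the difference between the best action value and the others. Kozuno, Uchibe and Doya (2017) bounded its loss by a convergence term plus an error term. Gan, Zhang and Tan (2022) added value smoothing, extended the bound to the resulting SAL operator, and concluded that SAL gains stability by converging more slowly than AL and value iteration (VI).

However, this conclusion compares upper bounds only. It leaves open how much of the convergence term is real, and how fast SAL can be when its two parameters are chosen well.

We answer both questions for the error-free iteration. Our starting point is that SAL produces the same policies as an anchored iteration of the smooth Bellman operator. From this form we derive matching upper and lower bounds, first for bounded rewards and then for bounded span. The main construction is a chain whose tolls cancel the optimism that the anchor injects at each step. It forces a logarithmic loss, of which smoothing can erase at most half. Finally, we show that the over-relaxed parameters allowed by Gan et al. are asymptotically no better than AL.

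## 2 Background

### 2.1 Notation and Worst-Case Loss

We consider finite Markov decision processes (MDPs) with transition kernel $P$, reward $R$ and discount $\gamma\in[1/2,1)$. Write $H=1/(1-\gamma)$, let $\|\cdot\|$ be the maximum norm, and let $\operatorname{sp}(V)=\max V-\min V$. If $|R|\le R_{\max}$, put $V_{\max}=HR_{\max}$. The symbol $\asymp$ denotes equality up to absolute constant factors, $\ln^+x=\max\{0,\ln x\}$, and $0^0=1$.

The *loss* of a policy $\pi$ is $\|V^*-V^\pi\|$. Worst cases range over MDPs and over ties between greedy actions. Measuring $\|Q^*-Q^\pi\|$ instead multiplies every worst case by $\gamma$, since one can add a state that leads to the worst state.

### 2.2 The Bellman operator and Anchoring

For state values, let
$$TV=\max_a(R+\gamma PV),\qquad T_\omega=(1-\omega)I+\omega T.$$
A policy is greedy for $V$ if it attains this maximum. The anchored iteration of Halpern (1967) is $U_j=\beta_jU_0+(1-\beta_j)TU_{j-1}$.

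Lee and Ryu (2023) used $\beta_j=1/\sum_{i\le j}\gamma^{-2i}$ to accelerate VI. Zurek and Chen (2025, Theorem 4.2) used $\beta_j=2/(j+2)$ for about $H$ steps and $\beta_j=0$ afterwards. They proved
$$\|U_n-TU_n\|\le 8e\,\frac{\gamma^n}{\sum_{i=0}^n\gamma^i}\,\|U_0-V^*\|.\tag{1}$$

For general maps on normed spaces, tight residual bounds for anchoring are due to Bravo, Champion and Cominetti (2022) and Bravo, Cominetti and Lee (2026). For nonexpansive maps and $\beta_j=1/(j+1)$, their bound has order $\ln n/n$. Their tightness results concern the residual of a general map, whereas we need a Bellman operator and a policy loss.

Smoothing without an anchor is the Krasnosel'skii–Mann iteration. Cominetti, Soto and Vaisman (2014) analyzed it by a race between two random walks, and Bravo, Cominetti and Pavez-Signé (2019) added rewards to the race. Our main upper bound uses a weighted version of their argument.

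### 2.3 The Smoothing Advantage Learning operator

Starting from $Q_0=0$, with $V_j=\max_aQ_j$, SAL iterates
$$Q_{j+1}=(1-\omega)Q_j+\omega(R+\gamma PV_j)+\alpha(Q_j-V_j).$$
The parameters are *admissible* if $0\le\alpha<\omega<2/(1+\gamma)$. AL is the case $\omega=1$, and VI is $(\omega,\alpha)=(1,0)$. Let $\pi_k$ be greedy for $Q_k$. Throughout, $k\ge1$, $n=k-1$, and
$$\lambda=1-\omega+\alpha,\qquad \xi=1-\omega+\omega\gamma,\qquad A_j=\sum_{i<j}\lambda^i,\qquad E_k=\frac{\gamma}{A_k}\sum_{j=0}^{n}\xi^{n-j}\lambda^j.$$
For $\omega\le1$ and zero errors, Theorem 3.3 of Gan et al. reads
$$\|Q^*-Q^{\pi_k}\|\le2HV_{\max}E_{k+1}.\tag{2}$$
Here $E_{k+1}\asymp E_k$, because $A_{k+1}E_{k+1}=\xi A_kE_k+\gamma\lambda^k$.

## 3 Methods

We first rewrite SAL, then find its rate for given parameters, and finally optimize the parameters. All proofs are in the supplementary material.

### 3.1 SAL as an Anchored Iteration

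**Lemma 3.1.** *For admissible parameters, put $\beta_j=\lambda^j/A_{j+1}$ and*
$$U_0=0,\qquad U_j=(1-\beta_j)T_\omega U_{j-1}.$$
*Then $Q_k$ and $U_{k-1}$ have the same greedy policies.*

The unrolling behind this lemma is used by Kozuno et al. and Gan et al. Read as anchoring, it shows that AL with $\alpha=\gamma^2$ returns exactly the policies of the accelerated method of Lee and Ryu started at zero.

### 3.2 Convergence of SAL with Bounded Rewards

**Theorem 3.1.** *If $0\le\alpha<\omega\le1$, the worst-case loss of $\pi_k$ over MDPs with $|R|\le R_{\max}$ lies between $\frac13V_{\max}E_k$ and $2V_{\max}E_k$.*

So the factor $H$ can be deleted from (2), and only a constant can be gained after that. Since $E_k\ge\gamma^k$, with equality for VI, this supports the ranking proposed by Gan et al. when only the reward range is known.

### 3.3 Convergence of SAL with Bounded Span

In many tasks the optimal values differ by much less than $V_{\max}$. A task with a single terminal reward is an example. The relevant scale is then $\operatorname{sp}(V^*)$, and the ranking changes.

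**Definition 3.1.** $L_k(\omega,\alpha)$ is the worst-case loss of $\pi_k$ over MDPs with $\operatorname{sp}(V^*)\le1$.

**Theorem 3.2 (Exact rate of AL).** *For $0\le\alpha<1$,*
$$L_k(1,\alpha)=\frac{\gamma}{A_k}\sum_{j=0}^{n}\gamma^{n-j}\alpha^j\left(1+\frac{\gamma H\alpha^j}{A_{j+1}}\right).$$

At $\alpha=0$ this is the classical $\gamma^kH$. The upper bound follows from the recursion of Bravo, Cominetti and Lee. The new part is that a deterministic MDP attains it, in policy loss as well as in residual.

**Remark 3.1.** For general initial points, Lee and Ryu (2023, Theorem 2) obtain a bound of order (1), but with the larger of the initial distances to $V^*$ and to the value of the worst policy. On our example with $\alpha=\gamma^2$, the first distance is $1$, while the residual tends to $\frac1k\sum_{j=1}^k\frac1j$ as $\gamma\to1$. Hence the second distance cannot be dropped.

To include smoothing, define for $\omega\le1$
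$$\sigma=\sqrt{1+n\omega(1-\omega)},\qquad x=\frac{\omega A_k}{\sigma},\qquad D_k=\frac{\gamma H\xi^n}{\omega A_k}.$$

**Theorem 3.3 (Rate of SAL).** *For all $0\le\alpha<\omega\le1$,*
$$L_k(\omega,\alpha)\asymp E_k+D_k\ln(1+x).$$
*More precisely, there is an absolute constant $C$ such that*
$$L_k\le12E_k+D_k\big(\ln^+x+16\min\{1,x\}\big),\tag{3}$$
$$L_k\ge\max\Big\{E_k,\ \frac{D_k\,x}{14(1+x)}\Big\},\tag{4}$$
$$L_k\ge D_k(\ln x-2\ln\ln x-C)\qquad\text{if }x\ge e.\tag{5}$$

**Remark 3.2.** The logarithm counts time scales. The anchor spreads the effective planning depth over about $\omega A_k$ steps, and each dyadic scale up to this length contributes equally to the loss. Smoothing blurs the depth by about $\sigma$ steps and removes the scales below $\sigma$.

### 3.4 Performance Limit over All Parameters

The logarithm has the same coefficient in (3) and (5), so we can optimize the leading constant.

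**Theorem 3.4 (Best possible tuning).** *Let $N=\min\{k,H\}$ and $\Lambda=\gamma^kH/N$. Suppose that $N\to\infty$ with $k\le H$ or $k\ge H\ln H$. Taking infima over admissible parameters, which may depend on $k$ and $\gamma$,*
$$\inf_{\omega,\alpha}L_k(\omega,\alpha)=\Big(\frac12+o(1)\Big)\Lambda\ln N.$$
*If $\omega$ is restricted to $\omega=1$, or to $\omega\ge1$, the infimum is $(1+o(1))\Lambda\ln N$.*

A small amount of smoothing, $1-\omega=N/(k\ln N)$, attains the constant $1/2$. So smoothing can make AL converge faster even without approximation errors.

**Remark 3.3.** The logarithm is not inherent in the planning problem. By (1) and the argument of Lemma A.1(a), the method of Zurek and Chen has loss at most $8e\gamma^k/(1-\gamma^k)=O(\Lambda)$ after the same $k$ backups.

## 4 Evaluation

Table 1 compares the methods at their best parameters. Its entries follow from the results above, and no simulation is involved.

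| Method | Loss$/(\gamma^kH)$ for $k\le H$ | Loss$/\gamma^k$ for $k\ge H\ln H$ |
|---|---|---|
| VI | $1$ | $H$ |
| Smoothing alone ($\alpha=0$, $\omega\le1$) | $\Theta(1/\sqrt k)$ | $\Theta(\sqrt H)$ |
| AL | $\sim\ln k/k$ | $\sim\ln H$ |
| SAL | $\sim\ln k/(2k)$ | $\sim\frac12\ln H$ |
| Zurek and Chen (2025) | $O(1/k)$ | $O(1)$ |

*Table 1: Worst-case loss for $\operatorname{sp}(V^*)\le1$ as $N\to\infty$.*

For the second row, $\alpha=0$ gives $x\le1$, so $L_k\asymp E_k+H\xi^n/\sigma$. The lower bounds follow from $\sigma^2\le k$ and $(\xi/\gamma)^n\ge1+n(1-\omega)/H$. They are attained at $1-\omega=N/(2k)$.

## 5 Conclusion

We have determined the convergence term of SAL for $\omega\le1$, under both a reward bound and a span bound. Under the span bound, the advantage term accelerates VI, and smoothing gains a further factor of two. No admissible tuning removes the remaining logarithm. These results concern exact updates with constant parameters. For $\omega>1$ we have proved only the lower bounds needed in Theorem 3.4.

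## Supplementary material

Write $A=A_k$ and $\eta=1-\omega$. Admissibility gives $|\lambda|<1$, so $A_j>0$ for $j\ge1$. Also $1-\beta_j=A_j/A_{j+1}$. If $\lambda\ge0$, then $\beta_j$ is nonincreasing and $\beta_0=1$. In the examples, actions may be duplicated so that all states have equally many.

### A.1 Proofs of Lemma 3.1 and Theorem 3.1

**Proof of Lemma 3.1.** Define $U_j=A_{j+1}^{-1}\sum_{i\le j}\lambda^{j-i}V_i$. Unrolling $Q_{j+1}=\lambda Q_j+\omega(R+\gamma PV_j)-\alpha V_j$ gives
$$Q_{j+1}=A_{j+1}\big[\omega(R+\gamma PU_j)-\alpha U_j\big].$$
So the greedy policies agree. Maximizing over actions gives
$$A_{j+2}U_{j+1}=V_{j+1}+\lambda A_{j+1}U_j=A_{j+1}T_\omega U_j.\qquad\square$$

**Proof of Theorem 3.1.** Shifting the rewards shifts each $U_j$ by a constant. After shifting and scaling, we may assume $R\in[0,1]$. We must show that the worst case lies in $[HE_k/6,\,HE_k]$.

*Upper bound.* If $U\le TU$, then $Y=T_\omega U$ satisfies $U\le Y\le TU\le TY$. Since $R\ge0$, we also have $T(tY)\ge tTY\ge tY$ for $t\in[0,1]$. By induction $U_n\le TU_n$, and hence $V^{\pi_k}\ge TU_n$. Moreover,
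$$\|V^*-U_j\|\le\beta_jH+(1-\beta_j)\xi\|V^*-U_{j-1}\|.$$
The loss is therefore at most $\gamma\|V^*-U_n\|\le HE_k$.

*Lower bound.* Start an index at $j=n$ and a counter at zero. At index $j$, stop with probability $\beta_j$. Otherwise decrease $j$, and increase the counter with probability $\omega$. Let $J$ and $M$ be the final index and count. Then
$$\Pr(J=j)=\lambda^j/A,\qquad M\mid J\sim\operatorname{Bin}(n-J,\omega),\qquad\mathbb E\gamma^{M+1}=E_k.$$
On a closed set of single-action states $T$ is affine, so $U_n=\mathbb E[T^M0]$ there.

Put $\theta_i=\Pr(M\ge i)$. A run started at a lower index can be coupled to stop no later. The Markov property at the $d$-th increment thus gives $\theta_{d+i}\le\theta_d\theta_i$.

Choose $d\ge1$ with $g=\gamma^d\in[1/3,2/3]$. Let one state offer two deterministic reward streams. The first pays $0$ for $d$ steps and then $1$ forever. The second always pays
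$$c=\sum_{i\ge d}\gamma^i\theta_i\Big/\sum_{i\ge0}\gamma^i\theta_i.$$
Both are greedy for $U_n$, and the second loses $H(g-c)$. Submultiplicativity gives $g-c\ge g\Pr(M<d)$. The denominator is at most $H$, so also
$$g-c\ge\frac gH\sum_{i\ge0}\gamma^i\Pr(i\le M<i+d)\ge(1-g)\,\mathbb E[\gamma^{M+1};M\ge d].$$
Averaging the two bounds gives $g-c\ge E_k/6$. $\square$

### A.2 A Normal Form

An *instance* is a triple $(P,r,h)$ with $\max_ar(s,a)=0$ and $0\le h(s)\le1$ for every $s$. From now on $T$ uses the reward $r$, and
$$u_0=h,\qquad u_j=\beta_jh+(1-\beta_j)T_\omega u_{j-1}.\tag{6}$$

An MDP with $\operatorname{sp}(V^*)\le1$ gives an instance through $r=Q^*-V^*$ and $h=\max V^*-V^*$. Then $u_j-(U_j-V^*)$ is constant across states, so greedy policies agree. The value $v^\pi$ under $r$ equals $V^\pi-V^*$. Conversely, the MDP with reward $R=r-h+\gamma Ph$ has $V^*=-h$ and the same greedy policies as the instance.

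Hence $L_k$ is the supremum of $\|v^\pi\|$ over instances and policies greedy for $u_n$. If $\omega\le1$, all $u_j$ and $Tu_j$ take values in $[0,1]$.

Part (a) below is the standard greedy estimate. The self-loop in (b) is a familiar device from tightness examples for VI, such as Scherrer (2012).

**Lemma A.1.**

*(a) If $\omega\le1$, the loss on an instance is at most $\gamma H\max(u_n-Tu_n)$.*

*(b) If $\omega\le1$ and a state $s$ of some instance is unreachable from its successors, then $L_k\ge H(\gamma u_n(s)-Tu_n(s))$.*

*(c) For all admissible parameters, $L_k\ge E_k$.*

*Proof.* (a) For greedy $\pi$,
$$v^\pi=Tu_n+\gamma P_\pi(I-\gamma P_\pi)^{-1}(Tu_n-u_n),$$
and $Tu_n\ge0$.

(b) We may assume $c=\gamma u_n(s)-Tu_n(s)>0$. Add a self-loop at $s$ with reward $-c$. By monotonicity the iterates at $s$ do not decrease, and those at its old successors do not change. The loop is therefore greedy, and it loses $Hc$.

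(c) We may assume $E_k>0$. Take two absorbing states with $h=0$ and $h=1$. Their values under $u_n$ are $0$ and $E_k/\gamma$. Let a third state move to the first with reward $0$, or to the second with reward $-E_k$. Both moves are greedy. $\square$

### A.3 Proof of Theorem 3.2

Let $\omega=1$. Define $\rho_0=1$ and $\rho_j=\beta_j+\gamma(1-\beta_j)(\rho_{j-1}-\beta_j)$. Multiplying by $A_{j+1}$ and unrolling gives
$$\rho_j=\frac{\gamma^jZ_j}{A_{j+1}},\qquad Z_j=\sum_{i=0}^j(\lambda/\gamma)^i(1-\gamma+\gamma\beta_i).\tag{7}$$
The claim is that $L_k=\gamma H\rho_n$.

*Upper bound.* Omitting terms whose coefficient is $1-\beta_0=0$, we have
$$u_j-Tu_j=\beta_j(h-Tu_j)+(1-\beta_j)(Tu_{j-1}-Tu_j),$$
$$u_j-u_{j+1}=(\beta_j-\beta_{j+1})(h-Tu_j)+(1-\beta_j)(Tu_{j-1}-Tu_j).$$
Since $\|h-Tu_j\|\le1$, induction gives $\|u_j-u_{j+1}\|\le\rho_j-\beta_{j+1}$ and
$$\|u_j-Tu_j\|\le\rho_j.\tag{8}$$
Now apply Lemma A.1(a).

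*Lower bound.* Take an absorbing sink with $h=0$ and states $s_0,\dots,s_n$ with $h=1$. Each $s_i$ can move to the sink with reward $0$. For $i\ge1$ it can also move to $s_{i-1}$ with reward $-\gamma\beta_i$.

We claim that $Tu_j(s_i)=0$ for $j\ge i$. This is clear for $i=0$. If it holds for $i-1$, then $u_j(s_{i-1})=\beta_j\le\beta_i$ for $j\ge i$, which proves it for $i$.

Also $u_{i-1}(s_{i-1})\ge\beta_{i-1}\ge\beta_i$, so $u_i(s_i)$ satisfies the recursion defining $\rho_i$. Lemma A.1(b) at $s_n$ gives $L_k\ge\gamma H\rho_n$. $\square$

### A.4 Proof of Theorem 3.3

It suffices to prove (3)–(5). Put
$$p=\frac{\omega\gamma}{\xi},\qquad q=1-p=\frac\eta\xi,\qquad f_j=(\lambda/\xi)^j,\qquad F=\sum_{j=0}^nf_j.$$
Then $E_k=\gamma\xi^nF/A$, $\omega/2\le p\le\omega$, and $npq\le2\sigma^2$. Since $1-\xi=\omega/H$,
$$f_j-\lambda^j=f_j(1-\xi^j)=\frac\omega H\sum_{i<j}\lambda^if_{j-i}\le\frac\omega H\min\Big\{jf_j,\ \sum_{i\le j}f_i\Big\}.\tag{9}$$
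Using this for each $j$, and also summing the identity over $j$, gives
$$\max_{j\le n}f_j\le1+\omega F/H,\qquad F\le A(1+\omega F/H).\tag{10}$$

#### Proof of (3)

**Step 1: rewriting the iteration.** For $0\le i\le n$, set
$$\omega_i=\omega+\eta\beta_i,\qquad\delta_i=\frac{\beta_i}{\omega_i}=\frac{\lambda^i}{\lambda^i+\omega A_i},\qquad\kappa_i=\gamma(1-\delta_i).$$
Set $\delta_{n+1}=0$. The $\delta_i$ are nonincreasing, $\delta_0=\omega_0=1$, and
$$\delta_i\le\min\Big\{\frac1{1+\omega i},\ \frac1{\omega A_{i+1}}\Big\}.\tag{11}$$
Let $y_i=\delta_ih+(1-\delta_i)Tu_{i-1}$, so that $y_0=h$ and $y_{n+1}=Tu_n$. For $i\le n$, (6) becomes $u_i=(1-\omega_i)u_{i-1}+\omega_iy_i$. For $i<j$,
$$\begin{aligned}y_i-y_j&=(\delta_i-\delta_j)(h-Tu_{j-1})+(1-\delta_i)(Tu_{i-1}-Tu_{j-1})\\&\le\delta_i-\delta_j+\kappa_i\max(u_{i-1}-u_{j-1}).\end{aligned}\tag{12}$$
The last term is absent when $i=0$.

**Step 2: the race.** Take independent Bernoulli($\omega_i$) variables $\chi_i,\chi_i'$ for $0\le i\le n$. Let $i_1>i_2>\cdots$ list the indices with $\chi_i=1$. Let $j_1=n+1$, and let $j_2>j_3>\cdots$ list those with $\chi_i'=1$. Call the pair $(i_t,j_t)$ *active* if $j_{s+1}\ge i_s$ for all $s<t$. Every active pair has $i_t<j_t$.

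We have $u_n-Tu_n=\mathbb E[y_{i_1}-y_{j_1}]$. Conditionally on the first $t$ pairs, with $1\le i_t<j_t$,
$$u_{i_t-1}-u_{j_t-1}=\mathbb E\big[(y_{i_{t+1}}-y_{j_{t+1}})\mathbf 1\{j_{t+1}\ge i_t\}\big].$$
Indeed, given $j_{t+1}<i_t$, the two new indices have the same law, so that event contributes zero. Iterating with (12) gives
$$\max(u_n-Tu_n)\le\mathbb E\sum_{t\text{ active}}\kappa_{i_1}\cdots\kappa_{i_{t-1}}(\delta_{i_t}-\delta_{j_t}).\tag{13}$$

Define a walk by $S_n=1$ and $S_{i-1}=S_i+\chi_i'-\chi_i$, absorbed at zero. Let
$$K_l=\prod_{l<i\le n}\kappa_i^{\chi_i},\qquad\phi_\kappa(s)=\sum_{t=0}^{s-1}\kappa^t.$$
Fix $l$, and let $t_0$ count the indices $i_t>l$. An active pair with $i_t\le l<j_t$ must have $t_0<t\le t_0+S_l$. Before absorption this follows by counting. If the walk first reaches zero at $l'\ge l$, then $j_{t'+1}\le l'<i_{t'}$ for some $1\le t'\le t_0$, so no pair after $t'$ is active.

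Since $\kappa_i\le\kappa_l$ for $i\le l$, the weights $\kappa_{i_1}\cdots\kappa_{i_{t-1}}$ of these pairs sum to at most $K_l\phi_{\kappa_l}(S_l)$.

**Step 3: change of measure.** We have $\mathbb E\kappa_i^{\chi_i}=(1-\beta_i)\xi$. Hence, for any function $\varphi$,
$$\mathbb E[K_l\varphi(S_l)]=\xi^{n-l}\frac{A_{l+1}}A\,\widetilde{\mathbb E}\varphi(S_l).\tag{14}$$
Under the new measure, $\chi_1,\dots,\chi_n$ are Bernoulli($p$) and the $\chi_i'$ are unchanged. At index $i$, an unabsorbed walk moves up with probability $q\omega_i$ and down with probability $q\omega_i\kappa_i$. This step preserves the mean of $\phi_{\kappa_i}$. As $\kappa_l$ is nondecreasing in $l$, it follows that
$$\widetilde{\mathbb E}\phi_{\kappa_l}(S_l)\le1.\tag{15}$$

Let $m$ be the least index with $\delta_m\le2/\sigma$. By (11), $m\le\lceil n/2\rceil$ and $\omega A_m\le\sigma\min\{1,x\}$. We claim that
$$\widetilde{\Pr}(S_l>0)\le4/H+12/\sigma\qquad(l<m).\tag{16}$$
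We may assume $m\ge1$, so $\sigma>2$. Run the walk through the indices $n,\dots,m$, which is at least $n/2$ steps. Stop early if it reaches $0$ or $b=\lceil\sigma\rceil$. Let $\tau$ be the number of steps taken and $S$ the final position.

Along these steps $\phi_{\kappa_m}$ gives a supermartingale. Its concavity yields
$$\widetilde{\mathbb E}S/b\le1/\phi_{\kappa_m}(b)\le1-\kappa_m+1/b\le\nu,\qquad\nu:=1/H+3/\sigma.$$
So the walk reaches $b$ with probability at most $\nu$. Each step raises its expected square by at least $2q\omega_i\ge2\eta\omega$. Thus $2\eta\omega\,\widetilde{\mathbb E}\tau\le b^2\nu$, and all steps are used with probability at most $b^2\nu/(\sigma^2-1)\le3\nu$. This proves (16).

**Step 4: summation.** We bound (13) in units of $\xi^n/A$.

An active pair with $i_t=l<m$ contributes at most $K_l\mathbf 1\{S_l>0\}\chi_l\delta_l$. For such $l$, (11) gives $\omega l<\sigma/2$. By (14), (16) and (9), these pairs contribute at most
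$$\sum_{l<m}f_l\Big(\frac4H+\frac{12}\sigma\Big)\le\frac{10F}H+\frac{12A_m}\sigma.$$

For the other pairs, expand $\delta_{i_t}-\delta_{j_t}$ into consecutive differences. By (14) and (15), they contribute at most
$$\begin{aligned}\sum_{l=m}^n\xi^{-l}A_{l+1}(\delta_l-\delta_{l+1})&=\sum_{l=m}^nf_l\delta_l+\xi^{-m}A_m\delta_m+\frac\omega H\sum_{l=m+1}^n\xi^{-l}A_l\delta_l\\&\le\sum_{l=m}^n\lambda^l\delta_l+A_m\delta_m+\frac{2F}H.\end{aligned}$$
The inequality uses (9), $\omega l\delta_l\le1$ and $\omega A_l\delta_l\le\lambda^l$. Finally, $A_m\delta_m\le2A_m/\sigma$, and (11) gives
$$\sum_{l=m}^n\lambda^l\delta_l\le\int_0^A\min\Big\{\frac2\sigma,\frac1{\omega z}\Big\}dz\le\frac{2\min\{1,x\}+\ln^+x}\omega.$$
The total is at most $12F/H+(16\min\{1,x\}+\ln^+x)/\omega$. Lemma A.1(a) now gives (3). $\square$

#### Proof of (4)

Both remaining bounds use a sufficiently long finite chain $s_0,s_1,\dots$. The state $s_0$ is absorbing with $h=0$, and all other states have $h=1$. Every action at $s_i$ leads to $s_{i-1}$ or $s_0$, so $Tu_n(s_i)\le\gamma u_n(s_{i-1})$.

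Put $w_j(i)=A_{j+1}u_j(s_i)/\xi^j$. Lemma A.1(b) and telescoping give, for $0\le a<b$,
$$L_k\ge\omega D_k\,\frac{w_n(b)-w_n(a)}{b-a}.\tag{17}$$
Toss a coin with heads probability $p$ at each time $n,n-1,\dots,0$. Let $X_j$ count the heads at times greater than $j$.

First give each $s_i$, $i\ge1$, only one action, which leads to $s_{i-1}$ with reward $0$. Then $w_n(i)=\sum_jf_j\Pr(X_j<i)$. Take $J$ as in A.1, independent of the coins. Since $f_j\ge\lambda^j$,
$$w_n(i+1)-w_n(i)\ge A\Pr(X_J=i).$$
Now $\Pr(J\ge j)\le\lambda^j$, so $\mathbb EJ\le A$ and $\mathbb E|X_J-pn|\le\sqrt2\sigma+\omega A$. By Markov's inequality, at least half the mass of $X_J$ lies on at most $7(\sigma+\omega A)$ integers. Apply (17) at the most likely one. Together with Lemma A.1(c), this proves (4). $\square$

#### Proof of (5)

By enlarging $C$, we may assume that $x$ exceeds any fixed constant. We may also assume $\omega F/H\le\ln x$, since otherwise $L_k\ge E_k\ge D_k\ln x$.

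**The toll chain.** Give each $s_i$, $i\ge1$, two actions. *Exit* leads to $s_0$ with reward $0$. *Continue* leads to $s_{i-1}$ with reward
$$-\frac{\lambda^{t(i)}}{\omega A_{t(i)}},\qquad t(i)=\lceil i/p\rceil.$$
With $w_{-1}=0$ and $w_j(0)=0$, recursion (6) becomes
$$w_j(i)=qw_{j-1}(i)+\max\{f_j,\ g_j(i)+pw_{j-1}(i-1)\},$$
where $g_j(i)=\xi^{-j}\big(\lambda^j-A_j\lambda^{t(i)}/A_{t(i)}\big)$.

Thus $w$ is the optimal value of a game. At time $j$, a player at $i\ge1$ receives $f_j$ for choosing exit, or $g_j(i)$ for choosing continue. The chosen move takes place only if the coin shows heads.

Always $g_j(i)\le f_j$. Since $\lambda^t/A_t$ is nonincreasing,
$$g_j(i)\le0\qquad\text{if }i\le pj.\tag{18}$$
For an integer $d\ge1$ and $i\ge p(j+d)$, the relations $A_{j+d}=A_d+\lambda^dA_j$ and $A_d\ge d\lambda^d$ give
$$g_j(i)\ge\frac{\lambda^jA_d}{A_{j+d}}\ge d\,\frac{\lambda^{j+d}}{A_{j+d}}\ge d\ln\frac{A_{j+d+1}}{A_{j+d}}.\tag{19}$$

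**Two starting points.** Let $\Delta=\sigma(2+\ln x)$. A Bernoulli($p$) variable $Y$ satisfies $\mathbb Ee^{z(Y-p)}\le e^{z^2pq}$ for $|z|\le1$. Doob's inequality with $z=\pm1/\sigma$ gives, for either sign,
$$\Pr\Big(\max_j\pm\big(X_j-p(n-j)\big)\ge\Delta\Big)\le e^{2-\Delta/\sigma}=\frac1x.$$
Set
$$d=\lceil\Delta\ln x/p\rceil,\qquad a=\max\{0,\lfloor pn-\Delta\rfloor\},\qquad b=\lceil p(n+d)+\Delta\rceil.$$

From $b$, continue while the position is at least $p(j+d)$, and choose exit thereafter. All receipts are nonnegative. With probability at least $1-1/x$, the player continues throughout. Summing (19) gives
$$w_n(b)\ge(1-1/x)\,d\ln(A/d).$$

From $a$, consider any strategy. Until absorption, its position is $a-X_j$. By (18), its receipts from continuing are nonpositive except on an event of probability at most $1/x$, where they total at most $F$. The expected number of exit attempts is at most $1/p$. By (10),
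$$w_n(a)\le\frac Fx+\frac{\max_jf_j}p\le(1+\ln x)\Big(\frac\sigma\omega+\frac1p\Big)\le\frac{2\Delta}p\le\frac{2d}{\ln x}.$$

Finally, $b-a\le pd+3\Delta\le pd(1+3/\ln x)$. Also $pA\ge\sigma x/2$ and $pd\le\sigma(1+\ln x)^2$. Substituting into (17) and using $p\le\omega$ gives
$$\frac{L_k}{D_k}\ge\frac{(1-1/x)\ln\dfrac{x}{2(1+\ln x)^2}-\dfrac2{\ln x}}{1+3/\ln x}\ge\ln x-2\ln\ln x-C.\qquad\square$$

### A.5 Over-Relaxation

For $\omega>1$ the operator $T_\omega$ need not be monotone, so we use different examples. Put
$$\zeta=\omega-1,\qquad\bar\xi=\zeta+\omega\gamma,\qquad\Gamma=(\bar\xi/\gamma)^n\ge1.$$
Then $T_\omega$ is $\bar\xi$-Lipschitz, $\bar\xi<1$, $\zeta<1-\gamma$ and $\lambda\ge-\zeta$.

**Lemma A.2.** *Let the parameters be admissible, with $\omega>1$, $\gamma\ge0.9$ and $n\ge1$.*

*(a) $\displaystyle L_k\ge\frac{\gamma^kH}{5A}\big(\Gamma-3(|\lambda|/\gamma)^n\big)$.*

*(b) If $\lambda\ge0$ and $Z=Z_n$ is given by (7), then $\displaystyle L_k\ge\frac{\gamma^kH}A\Big(\ln\frac A{2\Gamma Z}-2\Big)$.*

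*Proof.* In each part, we may assume that the right side is positive.

(a) Let $z,z'$ lead to each other with reward $0$, with $\{h(z),h(z')\}=\{0,1\}$. Write $W_j=A_{j+1}u_j$. Solving (6) gives
$$W_j(z)=\tfrac12\sum_{i\le j}\lambda^i\big(\xi^{j-i}\pm(-\bar\xi)^{j-i}\big),$$
where the choice of $h$ determines the sign. For the better sign,
$$\begin{aligned}\xi W_{n-1}(z)-W_n(z)&=\frac{|(\xi-\lambda)\lambda^n-(\xi+\bar\xi)(-\bar\xi)^n|}{2(\lambda+\bar\xi)}-\frac{\lambda^n}2\\&\ge0.4\,(\bar\xi^n-3|\lambda|^n).\end{aligned}$$
Here we used $\xi+\bar\xi\ge1.8$, $0.8\le\lambda+\bar\xi\le2$ and $|\xi-\lambda|\le1$.

Add a state $s$ with $h=0$. It can move to $z$ with reward $0$, or stay with reward $-c$. Then
$$W_n(s)=A_n\big[-\zeta u_{n-1}(s)+\omega\max\{\gamma u_{n-1}(z),\ \gamma u_{n-1}(s)-c\}\big].$$
As a function of $u_{n-1}(s)$, this is smallest where the two arguments of the maximum agree. Hence $W_n(s)\ge\xi W_{n-1}(z)-\zeta A_nc/\gamma$. Staying is therefore greedy for
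$$c=\frac{\gamma\big(\xi W_{n-1}(z)-W_n(z)\big)}{A+\zeta A_n}.$$
It loses $Hc$, and $A+\zeta A_n\le2A$.

(b) Let $v_j$ denote the iterates (6) of AL with parameter $\lambda$. On every instance, (7), (8) and $T_\omega v-Tv=\zeta(Tv-v)$ give
$$A_{j+1}\|u_j-v_j\|\le\bar\xi A_j\|u_{j-1}-v_{j-1}\|+\zeta\gamma^{j-1}Z.$$
Since $\bar\xi-\gamma\ge\zeta$, summation yields
$$A\|u_n-v_n\|\le\gamma^n(\Gamma-1)Z.\tag{20}$$

Take the toll chain for this AL run, where $p=1$, and write $w_j=A_{j+1}v_j/\gamma^j$. Put $d=\lceil\Gamma Z\rceil\le2\Gamma Z$. By our positivity assumption $d<A$, so $d\le n$. Then (19) gives $w_{n-d}(s_n)\ge d\ln(A/d)$. By (18), (10) and (7), $w_n(s_n)\le\max_{j\le n}(\lambda/\gamma)^j\le2Z$.

Add a directed cycle of $d$ states with $h=0$. One of them, $s$, can leave for $s_n$ with reward $0$, or follow the cycle to its next state $z$ with reward $-c$. The other cycle moves are forced and have reward $0$.

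For every $c\ge0$, we have $w_n(z)=w_{n-d+1}(s)\ge w_{n-d}(s_n)$. By (20),
$$A\big(u_n(z)-u_n(s_n)\big)\ge\gamma^n\big(d\ln(A/d)-2\Gamma Z\big)\ge\gamma^nd\,(\ln(A/d)-2).$$
So following the cycle is greedy for $c=\gamma^kd(\ln(A/d)-2)/A$. It loses $c/(1-\gamma^d)\ge Hc/d$. $\square$

### A.6 Proof of Theorem 3.4

Write $\ell=\ln N$.

**Upper bounds.** Choose $\lambda=1-1/(k\ell)$ if $k\le H$, and $\lambda=1-(1+\ell^{-1/2})/H$ if $k\ge H\ln H$. Take $\eta=N/(k\ell)$ for SAL and $\eta=0$ for AL, with $\alpha=\lambda-\eta$.

Then $A\sim N$ and $1\le(\xi/\gamma)^n\le e^{2/\ell}$, so $D_k\sim\Lambda$. In the first regime, $E_k\le1=O(\Lambda)$. In the second, $F\le1/(1-\lambda/\gamma)\le H\sqrt\ell$, so $E_k=O(\Lambda\sqrt\ell)$. Finally, $x\sim\sqrt{N\ell}$ for SAL and $x\sim N$ for AL. Both upper bounds follow from (3).

**Lower bounds.** It suffices to consider admissible parameters with $L_k\le\Lambda\ell$. All estimates below are uniform over these parameters. We first show that
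$$A\le(1+o(1))N,\qquad|\lambda|^n\le\ell^2\gamma^n.\tag{21}$$
This is immediate if $k\le H$ or $\lambda\le0$. Otherwise $\xi\ge1-2/H$, and Lemma A.1(c) gives
$$\gamma^k\ell\ge E_k\ge\gamma\beta_n\sum_{i=0}^n\xi^i\ge\gamma\beta_nH/3.$$
Let $\lambda_0=\gamma\ell^{2/n}$. As $k\ge H\ell$, we have $1-\lambda_0\sim1/H$. The quantity $\beta_n$ increases with $\lambda$, and at $\lambda_0$ it is at least $\lambda_0^n(1-\lambda_0)\sim\ell^2\gamma^n/H$. Hence $\lambda\le\lambda_0$, which proves (21).

*Case $\omega\le1$.* If $k\le H$, then $\sigma^2\le N$. In the other regime,
$$\ell\ge E_k/\gamma^k\ge(\xi/\gamma)^n\ge1+n\eta/H.$$
So $\sigma^2\le1+N\ell$ in both regimes. By (4), $\sigma+\omega A\ge N/(14\ell)$. It follows that $\ln x\ge(\frac12-o(1))\ell$. If $\omega=1$, then $\sigma=1$ and $\ln x\ge(1-o(1))\ell$. By (21), $D_k\ge(1-o(1))\Lambda$, and (5) gives the required bounds.

*Case $\omega>1$.* Lemma A.2(a) gives
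$$\Gamma-3(|\lambda|/\gamma)^n\le5\ell A/N,$$
so $\Gamma=O(\ell^2)$ by (21). If $(|\lambda|/\gamma)^n\le1/6$, the same inequality gives $A\ge N/(10\ell)$. Otherwise $|\lambda|\ge1-O(1/N)$, which forces $\lambda>0$ and $A=\Omega(N)$. In both cases $A=\Omega(N/\ell)$ and $\lambda>0$.

Since $\xi\bar\xi=\omega^2\gamma^2-\zeta^2\ge\gamma^2$, the value of $E_k$ at the parameters $(1,\lambda)$ is at most $\Gamma$ times its value at $(\omega,\alpha)$. It is therefore at most $\Gamma\Lambda\ell$. Applying Theorem 3.2 and (3) at $(1,\lambda)$ gives
$$Z=\frac{A\,L_k(1,\lambda)}{\gamma^kH}\le\frac{12\Gamma\ell A}N+\ln A+16=O(\ell^3).$$
Lemma A.2(b) and (21) now yield
$$L_k\ge\frac{\gamma^kH}A\big(\ell-O(\ln\ell)\big)\ge(1-o(1))\Lambda\ell.\qquad\square$$
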